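\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\err}{\operatorname{err}}

\title{Validating mean predictions in the Poisson log-normal model:\\ the sample size required by the best loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cross-validation ranks fitted models by summing a loss between predicted and held-out values. For the Poisson log-normal (PLN) model, \citet{kioye} found the predictions too inaccurate for this purpose and asked for a more robust procedure. We determine how much a change of loss can achieve when the predictions are expected counts and the latent variance is only known to lie in $[1,V]$, with $V$ large. The benchmark is to choose, from $n$ held-out counts, between two given predictions with a fixed ratio, one of which is the true mean. If $n\le e^{cV}$ with $c<1/8$, every loss has a worst-case error probability at least of order $1/V$, and at least a constant if $c<1/16$. If $n\ge e^{cV}$ with $c>1/8$ and the latent means are nonnegative, an explicit loss has a doubly exponentially small error probability. This follows from an oracle inequality. The exponent $1/8$ is thus the exact threshold for selecting a covariate in this way across $p$ independent species, when $V\ll p\le e^{o(V)}$. We also prove that the only regular losses that are exactly consistent for the mean within the PLN family are the Bregman losses, and that they require the exponent $1/2$. On the same benchmark, a rule that is not a sum of losses succeeds with $V^3$ counts.
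\end{abstract}

\section{Introduction}

Abundance data in ecology and microbiology are often far more dispersed than Poisson counts. The PLN model \citep{aitchison,chiquet} accounts for this through a Gaussian latent layer. As with other regression models, it is natural to compare PLN fits by their error on held-out counts, as in \citet{wu}. See \citet{agyapong} for a recent empirical comparison with penalized Poisson regression.

\citet{kioye} observed that this approach performs poorly. The variational parameters of a held-out site are unavailable, and the predictions computed without them have large errors. This led them to select variables with the Smooth Information Criterion of \citet{oneill}, which needs no validation step, and to leave a robust modification of cross-validation as future work. Their evidence is numerical. It does not say whether the difficulty comes from the squared error, from the quantity predicted, or from a lack of information in the data.

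Existing theory covers only the usual losses. The losses that are consistent for the mean over large convex classes of distributions are the Bregman losses, which include the squared error and the Poisson deviance \citep{savage,banerjee,gneiting}. They compare predictions through linear statistics. An average of log-normal variables with log-variance $v$ approaches its expectation only after about $e^{v/2}$ terms \citep{benarous,chatterjee}. These facts say nothing about other losses, and the PLN family is small enough that a loss tailored to it might do much better. The known inconsistency results for cross-validation \citep{shao,arlot,lyu} concern a different phenomenon, the inclusion of superfluous variables under a given loss.

In this paper, we prove a lower bound that holds for every function of a prediction and a count. No continuity, monotonicity, moment or consistency condition is imposed, and the loss may depend on the sample size. We then construct a loss that attains the exponent of this bound. Up to subexponential factors, it needs the fourth root of the sample size needed by the squared error. We know of no earlier bound of this kind for arbitrary losses.

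Section~\ref{sec:model} sets up the validation problem and Section~\ref{sec:lower} gives the lower bound. Section~\ref{sec:upper} presents the new loss and its oracle inequality. Section~\ref{sec:thresholds} treats the consistent losses and derives the thresholds for variable selection. Proofs are in Appendix~\ref{sec:proofs}.

\section{PLN model and validation}\label{sec:model}

\subsection{Model formulation}

The count of species $j$ at site $i$ satisfies
\[
Y_{ij}\mid Z_{ij}\sim\mathcal P(e^{Z_{ij}}),\qquad Z_{ij}\sim N(\mu_{ij},v_j),
\]
where $\mu_{ij}$ collects the offset and the covariate effects, and $v_j=\Sigma_{jj}$. Sites are independent. The prediction we study is the marginal mean $\exp(\mu_{ij}+v_j/2)$.\footnote{This is how we read the formula called ``PLN prediction'' by \citet{kioye}, which is printed with $\Sigma^{1/2}/2$ in the exponent. Our results concern the mean.} Large variances are relevant here. The ``Full'' scenario of \citet{kioye} takes $\Sigma=\Psi^\top\Psi$ with entries of $\Psi$ uniform on $[-1.5,1.5]$. For square $\Psi$ and $40$ species, $v_j$ is then $30$ on average.

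We write $Q_{m,v}$ for the PLN distribution with mean $m$ and latent variance $v$. It is the law of $Y$ when $Y\mid T\sim\mathcal P(me^T)$ and $T\sim N(-v/2,v)$. The density and exponential moments of $T$ are
\begin{equation}\label{eq:q}
q_v(t)=\frac1{\sqrt{2\pi v}}\exp\Big(-\frac{t^2}{2v}-\frac t2-\frac v8\Big),\qquad \E e^{aT}=e^{a(a-1)v/2}.
\end{equation}

\subsection{Selecting a covariate on a validation dataset}\label{sec:bench}

A \emph{loss} is any function $L:(0,\infty)\times\mathbb N\to\mathbb R$ of a prediction and a count. To isolate the validation step, we suppose that the candidate predictions are given and that one of them is exact.

Fix an effect size $\delta>0$. There are $p$ independent species and a binary covariate $x_i$, with
\[
Y_{ij}\sim Q_{m\exp(b_jx_i),\,v_j},\qquad b_j\in\{0,\delta\},\qquad v_j\in[1,V].
\]
The $b_j$ and $v_j$ are unknown. A candidate $b'\in\{0,\delta\}^p$ receives the score
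\[
\sum_{i,j}L\big(me^{b'_jx_i},Y_{ij}\big).
\]
Selection \emph{succeeds} if $b$ is the unique minimizer. The loss may depend on $m$, $\delta$, $V$ and the sample size, but not on the unknown parameters.

Sites with $x_i=0$ contribute equally to all scores, so let $n$ be the number of sites with $x_i=1$. The minimization separates over species. For one species, it is decided by the sign of
\[
S=\sum_{i=1}^nD(Y_i),\qquad D(y)=L(m,y)-L(me^\delta,y).
\]
Put $Q^0_v=Q_{m,v}$ and $Q^1_v=Q_{me^\delta,v}$. The worst-case error over a range $I$ of variances is
\[
\err_I(L)=\sup_{v\in I}\,\max\big\{(Q^0_v)^{\otimes n}(S\ge0),\ (Q^1_v)^{\otimes n}(S\le0)\big\}.
\]
The worst-case probability of success is $(1-\err_{[1,V]}(L))^p$.

\section{A lower bound for every loss}\label{sec:lower}

\subsection{Formulations and interpretations}

\noindent\textbf{Where the exponent comes from.}
By Jensen's inequality and \eqref{eq:q},
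\[
Q^1_V(Y>m)\le\E\sqrt{Y/m}\le e^{\delta/2-V/8}.
\]
With much fewer than $e^{V/8}$ sites, all counts therefore fall below both predictions. A loss that always favors the nearer prediction then picks the smaller one.

This argument does not apply to general losses. When $v$ is known, the function $-\log Q_{\hat m,v}(\{y\})$ of $(\hat m,y)$ is a loss, and it makes good use of counts far below the mean. A general bound must exploit the fact that a single loss has to serve a range of variances.

\medskip\noindent\textbf{A covariate effect as a mixture of variances.}
The first lemma shows that a distribution with the larger mean is almost a mixture of distributions with the smaller mean. Let
\[
w(\tau)=\frac{\delta}{\sqrt{2\pi\tau^3}}\exp\Big(-\frac{(\delta-\tau/2)^2}{2\tau}\Big),\qquad \tau>0.
\]

\begin{lemma}[\textbf{Mixture representation}]\label{lem:mix}
We have $\int_0^\infty e^{\tau/8}w(\tau)\,d\tau=e^{\delta/2}$. For $0<v_0\le u$,
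\[
Q^1_u=\int_{v_0}^uw(u-v)\,Q^0_v\,dv+R,
\]
where $R$ is a measure with $0\le R\le Q^1_u$ and $R(\mathbb N)\le e^{\delta/2-(u-v_0)/8}$.
\end{lemma}

Mixtures are the classical obstruction to scoring a functional, by Osband's principle that its level sets must be convex \citep[see][]{gneiting}. That principle does not apply here, since the level sets of the mean are convex and the remainder $R$ accounts for the difference in means. Moreover, $D$ may vary so much that its expectation says nothing about the sign of $S$. We therefore truncate $D$, at a level that depends on $v$. The next two lemmas control this truncation.

\begin{lemma}[\textbf{Comparison of variances}]\label{lem:comp}
Let $0<\gamma<1$. There is $H=H(\delta,\gamma)\ge1$ such that the following hold for large $V$, all $v,v'\in[\gamma V,V]$ and all $A\subset\mathbb N$.
\begin{itemize}
\item[(a)] If $|v-v'|\le1$ and $k,k'\in\{0,1\}$, then $Q^k_v(A)\le HQ^{k'}_{v'}(A)+e^{-V}$.
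\item[(b)] If $v\le v'$, then $Q^0_v(A)\le He^{(v'-v)/8}Q^0_{v'}(A)$.
\item[(c)] If $v\le v'$ and $\theta>0$, then
\[
Q^0_v(A)\le He^{(1/8-\theta^2/2)(v'-v)}Q^0_{v'}(A)+e^{(\theta/2-\gamma/8)V}.
\]
\end{itemize}
\end{lemma}

Write $[x]_K=\max(-K,\min(x,K))$.

\begin{lemma}[\textbf{From signs to truncated means}]\label{lem:margin}
Let $X,X_1,\dots,X_n$ be i.i.d.\ real variables, $0<\alpha\le1/40$ and $K>0$. Suppose that
\[
\Prob\Big(\sum_iX_i\ge0\Big)<\frac\alpha{40},\qquad n\Prob(|X|>K)\le\frac1{40}.
\]
Then $n\E[X]_K\le\alpha K$. If also $n\Prob(X>K/4)\ge\alpha$, then $n\E[X]_K\le-K/5$.
\end{lemma}

\subsection{Main result}

\begin{theorem}[\textbf{Lower bound}]\label{thm:lower}
Let $0<\gamma<1$ and $0<c<(1-\gamma)/8$. There are $a>0$ and $V_0$, depending only on $(\delta,\gamma,c)$, such that for $V\ge V_0$, $m>0$, $1\le n\le e^{cV}$ and every loss $L$,
\[
\err_{[\gamma V,V]}(L)\ge a/V.
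\]
If in addition $c<\gamma/8$, then $\err_{[\gamma V,V]}(L)\ge a$.
\end{theorem}

Taking $\gamma$ small gives $\err_{[1,V]}(L)\ge a/V$ for every $c<1/8$. Taking $\gamma=1/2$ gives a constant error for every $c<1/16$, even when the variance is known within a factor of two.

\section{A loss attaining the bound}\label{sec:upper}

\subsection{Construction}

Define
\[
L^*(\hat m,y)=\begin{cases}\log(y/\hat m)&\text{if }y\ge\hat m,\\ 1-y/\hat m&\text{if }y\le\hat m.\end{cases}
\]
Over-prediction is charged a relative error and under-prediction a logarithmic error. The derivative of $L^*$ in $\log\hat m$ is bounded by $1$, so no single count can dominate a comparison.

The two branches are balanced by the symmetry $q_v(-t)=e^tq_v(t)$. As a result, if the count is replaced by its Poisson intensity, the expected loss is minimized exactly at the mean, whatever $v$ is. This symmetry is known in finance as put--call symmetry \citep{carr}. The idea of relying on the region $t\approx0$, rather than the far tail $t\approx v/2$, is that of the acceptance ratio method of \citet{bennett}. His method uses samples from two distributions, whereas only one is available here.

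\subsection{Oracle inequality}

The next result allows arbitrary covariates and does not require any candidate to be exact. It applies, conditionally, to predictions fitted on an independent training set, for instance along a grid of tuning parameters.

\begin{theorem}[\textbf{Oracle inequality}]\label{thm:upper}
Let $v\ge1$ and let $Y_i\sim Q_{m_i,v}$, $1\le i\le n$, be independent. Let $\hat m^{(1)},\dots,\hat m^{(N)}$ be fixed prediction vectors with $|\log(\hat m_i^{(k)}/m_i)|\le B$ for all $i,k$, and put
\[
\Delta_k=\frac1n\sum_{i=1}^n\log^2\big(\hat m_i^{(k)}/m_i\big).
\]
There is $C=C(B)$ such that, for $0<\eta\le1$, with probability at least
\[
1-2N\exp\Big(-\frac{n\eta^2}{Cv^{5/2}e^{v/8}}\Big),
\]
every minimizer $\hat k$ of $\sum_iL^*(\hat m_i^{(k)},Y_i)$ satisfies
\[
\Delta_{\hat k}\le C\Big(\min_k\Delta_k+\eta+\sqrt{v^3/\min_im_i}\Big).
\]
\end{theorem}

Return to the benchmark of Section~\ref{sec:bench} and assume $m\ge e^{V/2}$. This says that the latent mean $\log m-v/2$ is nonnegative for all $v\le V$. Here $N=2$ and the two values of $\Delta_k$ are $0$ and $\delta^2$. Taking for $\eta$ a small constant gives, for large $V$,
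\begin{equation}\label{eq:errstar}
\err_{[1,V]}(L^*)\le4\exp\Big(-\frac{n}{C(\delta)V^{5/2}e^{V/8}}\Big).
\end{equation}
The same deduction would apply to any loss satisfying such an oracle inequality. By Theorem~\ref{thm:lower}, no loss that is independent of $v$ satisfies it with $e^{v/8}$ replaced by $e^{cv}$, $c<1/8$.

\section{Thresholds for variable selection}\label{sec:thresholds}

\noindent\textbf{Exactly consistent losses.}
Theorem~\ref{thm:upper} contains a small bias term caused by the Poisson layer. One might hope to remove it by adjusting $L^*$. We show that exact consistency would cost the whole gain in the exponent.

Call $L$ \emph{regular} if, for each compact set of predictions, there are $C$ and $k$ such that $|L(m,y)-L(m',y)|\le C(1+y)^k|m-m'|$ on that set. Call it \emph{consistent} if, for all $v$ in some nonempty open interval and all $m,m'>0$,
\[
\E\big[L(m',Y)-L(m,Y)\big]\ge0\qquad\text{when }Y\sim Q_{m,v}.
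\]
This is a much weaker requirement than in the theorem of \citet{savage}, since it involves only a two-parameter family.

\begin{theorem}[\textbf{Rigidity}]\label{thm:rigid}
Every regular consistent loss has the Bregman form
\[
L(m,y)=L(1,y)+\int_1^mA(s)(s-y)\,ds,\qquad A\ge0.
\]
For such a loss, if $n\le e^{cV}$ with $0<c<1/2$, then
\[
\err_{[1,V]}(L)\ge1-e^{\delta-(1/2-c)^2V/2}.
\]
Conversely, if $m\ge1$ and $n\ge e^{cV}$ with $c>1/2$, the squared error has $\err_{[1,V]}\le Ce^{-c'V}$, where $C,c'>0$ depend only on $(\delta,c)$.
\end{theorem}

The new part is the first assertion. It is due to the Poisson layer, since $L^*$ shows that it fails for log-normal observations. The exponent $1/2$ is then the threshold of \citet{benarous} for the law of large numbers. We include a short proof of the version we need.

\medskip\noindent\textbf{A rule that is not a sum of losses.}
Let $\Phi$ be the standard normal distribution function. For $k=1,2$, let $\hat z_k$ be the empirical quantile of order $\Phi(k)$ of the $\log Y_i$, with $\log0=-\infty$. Select the covariate when both quantiles are finite and
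\begin{equation}\label{eq:quant}
2\hat z_1-\hat z_2+\tfrac12(\hat z_2-\hat z_1)^2>\log m+\delta/2.
\end{equation}

\begin{prop}\label{prop:quant}
If $V$ is large and $m\ge e^{V/2}$, rule \eqref{eq:quant} has error probability at most $4\exp(-n/(CV^2))$ under $Q^0_v$ and $Q^1_v$, for all $v\in[1,V]$. Here $C=C(\delta)$.
\end{prop}

The exponential lower bound is therefore not due to a lack of information in the validation sample. Combining the results gives the following picture.

\begin{corollary}[\textbf{Sharp thresholds}]\label{cor:thresholds}
In the benchmark of Section~\ref{sec:bench}, let $V\to\infty$ with $m\ge e^{V/2}$, $p/V\to\infty$ and $\log p=o(V)$. For $n=\lfloor e^{cV}\rfloor$ with $c>0$ fixed, the worst-case probability of success
\begin{itemize}
\item[(i)] tends to $0$ for every sequence of losses if $c<1/8$, and tends to $1$ for $L^*$ if $c>1/8$;
\item[(ii)] tends to $0$ for every sequence of regular consistent losses if $c<1/2$, and tends to $1$ for the squared error if $c>1/2$.
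\end{itemize}
For rule \eqref{eq:quant}, applied to each species, it tends to $1$ whenever $n\ge V^3$.
\end{corollary}

\section{Discussion}

The difficulty reported by \citet{kioye} has a part that a better loss removes and a part that no loss removes. Replacing the squared error by $L^*$ lowers the exponent from $1/2$ to $1/8$. Going further requires giving the score more than the predicted mean, such as an accurate estimate of $v$, or predicting another quantity, or giving up the sum over sites. Theorem~\ref{thm:lower} does not restrict such procedures.

The proof of Theorem~\ref{thm:lower} uses only the Gaussian layer. It holds for any fixed conditional law of the count given the latent variable. In particular, it covers the zero-inflated PLN model, with a fixed inflation probability, that \citet{kioye} propose to study next.

The results have three limitations. First, they concern the validation of given candidates, and do not analyze the variational fit that produces them. Second, they are asymptotic in $V$, and the polynomial factor in \eqref{eq:errstar} matters at moderate variances; we have not run numerical experiments. Third, for a single species and $1/16\le c<1/8$, we prove an error of order at least $1/V$, but do not determine whether it can tend to zero. This is why Corollary~\ref{cor:thresholds} assumes $p/V\to\infty$.

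\appendix
\section{Proofs and mathematical details}\label{sec:proofs}

For a measure $Q$ and a function $g$, we write $Q(g)=\int g\,dQ$. The laws $Q^0_v$ and $Q^1_v$ are the images of the densities $q_v(t)$ and $q_v(t-\delta)$ under the same kernel $t\mapsto\mathcal P(me^t)$.

\subsection*{Proof of Lemma~\ref{lem:mix}}

Let $W$ be a standard Brownian motion and $T_s=\delta+W_s-s/2$. Then $T_u$ has density $q_u(t-\delta)$. The first time $\tau$ at which $T$ reaches $0$ is almost surely finite and has density $w$ \citep[Section~3.5.C]{karatzas}. We have
\[
e^{s/8}w(s)=e^{\delta/2}\,\delta(2\pi s^3)^{-1/2}e^{-\delta^2/(2s)}.
\]
This is $e^{\delta/2}$ times the corresponding passage density without drift, which gives the integral.

By the strong Markov property, given $\tau=u-v$ with $0<v\le u$, the variable $T_u$ has density $q_v$. Split the law of $T_u$ according to whether $\tau\le u-v_0$, and apply the Poisson kernel. The remainder has mass $\Prob(\tau>u-v_0)$, which is at most $e^{\delta/2-(u-v_0)/8}$ by Markov's inequality. \qed

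\subsection*{Proof of Lemma~\ref{lem:comp}}

It suffices to compare the latent densities. Take $V\ge\max(2\delta,1/\gamma)$.

For (a), the partial derivatives of $\log q_v(t)$ in $t$ and $v$ are
\[
-\frac tv-\frac12\qquad\text{and}\qquad\frac{t^2}{2v^2}-\frac1{2v}-\frac18.
\]
They are bounded in terms of $\gamma$ when $|t|\le4V$ and $v\in[\gamma V,V]$. The ratio of the two latent densities is therefore at most a constant $H$ on $[-3V,3V]$. Each latent law has mean in $[-V,V]$ and variance at most $V$, so it puts mass at most $2e^{-2V}\le e^{-V}$ outside this interval.

For (b) and (c), take $H\ge\gamma^{-1/2}$ and use
\[
\frac{q_v(t)}{q_{v'}(t)}=\sqrt{\frac{v'}v}\,\exp\Big\{(v'-v)\Big(\frac18-\frac{t^2}{2vv'}\Big)\Big\}.
\]
This gives (b). If $t\le-\theta V$, then $t^2/(vv')\ge\theta^2$. The remaining values of $t$ have $q_v$-probability at most $e^{\theta V/2}\E e^{T/2}=e^{\theta V/2-v/8}$. This gives (c). \qed

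\subsection*{Proof of Lemma~\ref{lem:margin}}

We use Theorem~1 of \citet{feige}: if $\xi_1,\dots,\xi_k$ are independent and nonnegative, with means at most $1$, then for $h>0$,
\[
\Prob\Big(\sum_j\xi_j<\sum_j\E\xi_j+h\Big)\ge\min\Big(\frac h{1+h},\frac1{13}\Big).
\]

Let $b=\sup\{r\in[0,K]:n\Prob(X\ge r)\ge\alpha\}$, with $b=0$ if the set is empty. If $b>0$, then $n\Prob(X\ge b)\ge\alpha$. If $b<K$, then $n\Prob(X>b)\le\alpha$. Put $U_i=\min([X_i]_K,b)$ and $\nu=\E U_1$, so that
\[
n\E[X]_K\le n\nu+\alpha K.
\]
We claim that $n\nu\le-11b/12$. Both assertions follow from this, since in the second one $b\ge K/4$ and $11/48-1/40>1/5$.

The claim is clear if $b=0$. Suppose that $b>0$ and $n\nu>-11b/12$. We first show that, for each $i$,
\begin{equation}\label{eq:feige}
\Prob\Big(\sum_{j\ne i}U_j>-b\Big)\ge\frac1{13}.
\end{equation}
This is trivial if $n=1$ or $\nu=b$. Otherwise, apply Feige's inequality to $\xi_j=(b-U_j)/(b-\nu)$, $j\ne i$, with $h=1/12$. With probability at least $1/13$,
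\[
\sum_{j\ne i}U_j>\Big(n-\frac{11}{12}\Big)\nu-\frac b{12}\ge\min(0,n\nu)-\frac b{12}>-b.
\]

Next, choose events $A_i\subset\{X_i\ge b\}$ of probability exactly $\alpha/n$, each determined by $X_i$ and its own independent uniform variable. Let
\[
E_i=A_i\cap\Big\{\sum_{j\ne i}U_j>-b\Big\}\cap\{X_j\ge-K\text{ for all }j\ne i\}.
\]
On $E_i$ we have $X_j\ge U_j$ for $j\ne i$, hence $\sum_jX_j>0$. By independence and \eqref{eq:feige}, $\Prob(E_i)\ge(\alpha/n)(1/13-1/40)$. Also $\Prob(E_i\cap E_j)\le(\alpha/n)^2$ for $i\ne j$. Bonferroni's inequality gives
\[
\Prob\Big(\sum_jX_j>0\Big)\ge\alpha\Big(\frac1{13}-\frac1{40}\Big)-\frac{\alpha^2}2>\frac\alpha{40},
\]
which contradicts the hypothesis. \qed

\subsection*{Proof of Theorem~\ref{thm:lower}}

Let $I=[\gamma V,V]$. We prove both assertions together, with the following parameters.
\begin{itemize}
\item[-] For the first, put $\kappa_0=\kappa=1/8$ and $\Gamma=V$.
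\item[-] For the second, put $\kappa_0=1/8-\theta^2/2$, $\kappa=1/8-\theta^2/4$ and $\Gamma=1$. Here $\theta\in(0,1/2)$ is small enough that $c+\theta/2<\gamma/8$ and $c<\kappa(1-\gamma)$.
\end{itemize}
Below, $C$ denotes constants depending only on $(\delta,\gamma,c)$. In both cases,
\begin{equation}\label{eq:par}
0<\kappa_0\le\kappa\le\frac18,\qquad \int_0^Ve^{-(\kappa-\kappa_0)s}ds\le C\Gamma,\qquad ne^{-\kappa(1-\gamma)V}\to0.
\end{equation}
Let $\alpha=\alpha_0/\Gamma$, where $\alpha_0$ is a small constant on which $C$ does not depend. For large $V$, the additive error in Lemma~\ref{lem:comp}(a) is at most $\alpha/n$. In the second case, so is the additive error in (c). We suppose that $\err_I(L)<\alpha/40$ and derive a contradiction.

\medskip\noindent\textit{Part 1: an envelope for the values of $D$ seen in a sample.}
For $v\in I$, let
\[
\ell(v)=\min\{r\ge0:\ nQ^0_v(|D|>r)\le4H\alpha\}.
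\]
The function $\ell$ is bounded, because $Q^0_v\le He^{V/8}Q^0_V$ and $D$ is finite. It is positive, since otherwise $S=0$ with probability at least $1-4H\alpha$, and this counts as an error. Define
\[
M=\sup_{v\in I}e^{\kappa v}\ell(v)\in(0,\infty),\qquad K_v=Me^{-\kappa v}.
\]
Then $nQ^0_v(|D|>K_v)\le4H\alpha$ on $I$. Apply Lemma~\ref{lem:comp}(b) in the first case or (c) in the second, and then (a). For $v\le s$ in $I$ and $k\in\{0,1\}$, we obtain
\begin{equation}\label{eq:tail}
nQ^k_v(|D|>K_s)\le C\alpha\,e^{\kappa_0(s-v)}.
\end{equation}
For $v\le v'$ in $I$, the substitution $r=K_s$ and \eqref{eq:par} now give
\begin{align}
nQ^k_v\big(\big|[D]_{K_v}-[D]_{K_{v'}}\big|\big)
&=\int_{K_{v'}}^{K_v}nQ^k_v(|D|>r)\,dr\notag\\
&\le C\alpha K_v\int_v^{v'}e^{-(\kappa-\kappa_0)(s-v)}ds\le C\alpha_0K_v.\label{eq:level}
\end{align}

\medskip\noindent\textit{Part 2: signs of the truncated means.}
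Put
\[
f_k(v)=nQ^k_v\big([D]_{K_v}\big)/K_v.
\]
Take $s=v$ in \eqref{eq:tail}. For small $\alpha_0$, Lemma~\ref{lem:margin} then applies with $K=K_v$, both to $D$ under $Q^0_v$ and to $-D$ under $Q^1_v$. Hence
\begin{equation}\label{eq:sign}
f_0\le\alpha\quad\text{and}\quad f_1\ge-\alpha\qquad\text{on }I.
\end{equation}

Choose $v_*\in I$ with $\ell(v_*)>K_{v_*}/2$, and let $u=\max(v_*,\gamma V+1)$. For large $V$ we have $v_*\in[u-1,u]\subset I$. By the definition of $\ell$, one of the sets
\[
\{D>K_{v_*}/2\},\qquad\{D<-K_{v_*}/2\}
\]
has $Q^0_{v_*}$-probability greater than $2H\alpha/n$. By Lemma~\ref{lem:comp}(a), the same set has probability at least $\alpha/n$ under $Q^0_v$ and $Q^1_v$ for all $v\in[u-1,u]$. For these $v$, we also have $K_{v_*}/2\ge K_v/4$. The second assertion of Lemma~\ref{lem:margin} shows that
\begin{equation}\label{eq:alt}
f_0\le-1/5\ \text{ on }[u-1,u]\qquad\text{or}\qquad f_1(u)\ge1/5.
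\end{equation}

\medskip\noindent\textit{Part 3: use of the mixture.}
We integrate $n[D]_{K_u}/K_u$ against the identity of Lemma~\ref{lem:mix}, with $v_0=\gamma V$. By \eqref{eq:level}, for $\gamma V\le v\le u$,
\[
nQ^0_v\big([D]_{K_u}\big)/K_u\le e^{\kappa(u-v)}\big(f_0(v)+C\alpha_0\big).
\]
For the remainder, use $R\le Q^1_u$, the bound on $R(\mathbb N)$, and \eqref{eq:level} again:
\begin{align*}
nR\big(|[D]_{K_u}|\big)&\le nR(\mathbb N)K_V+nQ^1_u\big(\big|[D]_{K_u}-[D]_{K_V}\big|\big)\\
&\le K_u\big(e^{\delta/2}ne^{-\kappa(1-\gamma)V}+C\alpha_0\big).
\end{align*}
Since $\int_0^\infty e^{\kappa\tau}w(\tau)\,d\tau\le e^{\delta/2}$, we conclude that
\[
f_1(u)\le\int_0^{u-\gamma V}e^{\kappa\tau}w(\tau)f_0(u-\tau)\,d\tau+C\alpha_0+o(1).
\]
The term $o(1)$ is uniform in $m$, $L$ and $n\le e^{cV}$. Combined with \eqref{eq:sign}, either alternative in \eqref{eq:alt} yields
\[
\frac15\int_0^1w(\tau)\,d\tau\le C\alpha_0+o(1).
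\]
This is false if $\alpha_0$ is small and $V$ is large. The theorem follows with $a=\alpha_0/40$. \qed

\subsection*{Proof of Theorem~\ref{thm:upper}}

Here $C$ depends only on $B$. Put $s=v^{-3/2}e^{-v/8}$. For $|x|\le B$ and real $r\ge0$, let
\[
G_x(r)=L^*(e^x,r)-L^*(1,r).
\]
Its derivative in $x$ is $re^{-x}$ when $r<e^x$, and $-1$ when $r>e^x$. Thus $|G_x(r)|\le C\min(1,r)$. Also, $G_x$ is $2e^B$-Lipschitz in $r$.

\medskip\noindent\textit{Part 1: the latent risk.}
Let $\rho(x)=\E G_x(e^T)$, where $T$ has density $q_v$. By \eqref{eq:q},
\begin{align*}
\rho'(x)&=\int_0^\infty\big(e^{-t}q_v(x-t)-q_v(x+t)\big)\,dt\\
&=\frac{2e^{-v/8-x/2-x^2/(2v)}}{\sqrt{2\pi v}}\int_0^\infty e^{-t/2-t^2/(2v)}\sinh(tx/v)\,dt.
\end{align*}
We have $1\le\sinh(z)/z\le e^{|z|}$ and $t|x|-t^2/2\le x^2/2$. Restricting the integral to $t\le1$ for the lower bound, we get $s/C\le\rho'(x)/x\le Cs$ for $x\ne0$. Since $\rho(0)=0$,
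\begin{equation}\label{eq:rho}
sx^2/C\le\rho(x)\le Csx^2.
\end{equation}

\medskip\noindent\textit{Part 2: the Poisson layer.}
Let $Y\sim Q_{m,v}$. Given $T$, the variable $Y/m$ has mean $e^T$ and standard deviation $e^{T/2}/\sqrt m$. Therefore
\begin{equation}\label{eq:bias}
|\E G_x(Y/m)-\rho(x)|\le Cm^{-1/2}\,\E e^{T/2}=Cs\sqrt{v^3/m}.
\end{equation}
By Jensen's inequality and \eqref{eq:q},
\[
\E G_x(Y/m)^2\le C\,\E\min(1,e^T)\le\frac{Ce^{-v/8}}{\sqrt v}\int e^{-|t|/2}dt\le Cvs.
\]

\medskip\noindent\textit{Part 3: concentration.}
Put $x_{ki}=\log(\hat m_i^{(k)}/m_i)$. Since $L^*$ is scale invariant, $\hat k$ minimizes
\[
F_k=\frac1n\sum_iG_{x_{ki}}(Y_i/m_i).
\]
The summands are independent, bounded by $C$, and have variance at most $Cvs$. Bernstein's inequality gives
\[
\Prob\big(|F_k-\E F_k|>\eta s\big)\le2\exp\big(-n\eta^2s/(Cv)\big).
\]
Let $\zeta=\eta+\sqrt{v^3/\min_im_i}$. Outside these $N$ events, \eqref{eq:rho} and \eqref{eq:bias} give, for every $k$,
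\[
\Delta_{\hat k}/C-C\zeta\le F_{\hat k}/s\le F_k/s\le C\Delta_k+C\zeta.
\]
The result follows. \qed

\subsection*{Proof of Theorem~\ref{thm:rigid}}

\noindent\textit{Part 1: the Bregman form.}
The functions $L(\cdot,y)$ are locally Lipschitz, and there are countably many of them. At almost every $m$ they are therefore all differentiable. Fix such an $m$ and put
\[
\psi(y)=\partial_mL(m,y),\qquad G(z)=e^{-z}\sum_{y\ge0}\psi(y)\frac{z^y}{y!}.
\]
By regularity, $\psi$ has polynomial growth. Hence $G$ is entire and has polynomial growth on $[0,\infty)$.

Consistency and dominated convergence give $Q_{m,v}(\psi)=0$ for all $v$ in an open interval. With $F(t)=e^{-t/2}G(me^t)$, this reads
\[
\int_0^\infty\big(F(t)+F(-t)\big)e^{-t^2/(2v)}\,dt=0.
\]
The function $F$ is continuous and grows at most exponentially. After the substitution $r=t^2/2$, the left side is a Laplace transform evaluated at $1/v$, and it converges for all $v>0$. By analyticity and uniqueness of Laplace transforms, $F$ is odd. Equivalently,
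\[
G(mz)=-z\,G(m/z)
\]
for $z>0$, and hence for all complex $z\ne0$.

It follows that $G(z)=O(|z|)$ at infinity, so $G$ is affine by Liouville's theorem. Taking $z=1$ gives $G(m)=0$. Comparing power series, we find $\psi(y)=A(m)(m-y)$ for a number $A(m)$. Integration in $m$ gives the stated form.

For $m<m'$, the function $D(y)=L(m,y)-L(m',y)$ is affine, with slope $\int_m^{m'}A$. Extend it to real $y$. Consistency says that $D(m)\le0\le D(m')$. The slope is thus nonnegative for all $m<m'$, so $A\ge0$ almost everywhere.

\medskip\noindent\textit{Part 2: failure below $1/2$.}
Take $m'=me^\delta$. Then $S=nD(\bar Y)\le0$ whenever the sample mean $\bar Y$ is at most $m$. Let $0<a<1$. Under $Q^1_V$, the subadditivity and concavity of $y^a$, together with \eqref{eq:q}, give
\[
\Prob(\bar Y>m)\le\E(\bar Y/m)^a\le n^{1-a}e^{a\delta-a(1-a)V/2}.
\]
For $a=c+1/2$, this is at most $e^{\delta-(1/2-c)^2V/2}$.

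\medskip\noindent\textit{Part 3: success above $1/2$.}
The squared error compares $\bar Y$ with the midpoint of the two predictions. Let $m_0\ge1$ be the true mean and $\bar W=n^{-1}\sum_ie^{T_i}$. Choose $a\in(1,2]$ with $a<2c$. For independent centered variables, $\E|\sum_i\xi_i|^a\le2\sum_i\E|\xi_i|^a$ \citep{vonbahr}. Hence
\[
\E|\bar W-1|^a\le4n^{1-a}e^{a(a-1)V/2}\le4e^{-(a-1)(c-a/2)V}.
\]
Moreover, $\E(\bar Y/m_0-\bar W)^2=1/(nm_0)\le e^{-cV}$. An error requires $|\bar Y/m_0-1|\ge(1-e^{-\delta})/2$, so Markov's inequality completes the proof. \qed

\subsection*{Proof of Proposition~\ref{prop:quant}}

Let $\sigma=\sqrt v$ and let $Z\sim N(\mu,v)$ be the latent variable, so that $\mu\ge(V-v)/2$. For $z\in[1/2,3]$, put $y_0=e^{\mu+\sigma z}$ and $h=y_0^{-1/3}$. Then
\[
\log y_0\ge(V-v+\sqrt v)/2\ge\sqrt V/2.
\]
The event $|Z-\log y_0|<h$ has probability at most $h$. Outside it, Chebyshev's inequality bounds by $C/(h^2y_0)=Ch$ the conditional probability that exactly one of $Y\le y_0$ and $e^Z\le y_0$ holds. Thus
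\[
\big|\Prob(\log Y\le\mu+\sigma z)-\Phi(z)\big|\le Ce^{-\sqrt V/6}.
\]
Let $\eta=\min(1/2,\delta/15)$. Apply Hoeffding's inequality to the empirical distribution function at the four points given by $z=k\pm\eta/V$, $k=1,2$. For large $V$, with probability at least $1-4e^{-n/(CV^2)}$,
\[
|\hat z_k-\mu-k\sigma|\le\sigma\eta/V\qquad\text{for }k=1,2.
\]
On this event, the left side of \eqref{eq:quant} is within $7\eta<\delta/2$ of $\mu+v/2$, which is the logarithm of the true mean. The decision is then correct. \qed

\subsection*{Proof of Corollary~\ref{cor:thresholds}}

For $c<1/8$, choose $\gamma>0$ with $c<(1-\gamma)/8$. By Theorem~\ref{thm:lower}, the worst-case probability of success is at most $(1-a/V)^p$, which tends to $0$. The negative assertion in (ii) follows from Theorem~\ref{thm:rigid}.

For the positive assertions, use \eqref{eq:errstar}, Theorem~\ref{thm:rigid} with a slightly smaller $c$, and Proposition~\ref{prop:quant}, respectively. Each bounds the error for one species by $Ce^{-c'V}$ with $c'>0$. Since $\log p=o(V)$, a union bound over species concludes. \qed

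\end{document}
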